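# Near Optimality of $l^1$ Minimization Among Continuous Basic-Solution Decoders for Gaussian Mixing Matrices

Claude

*Autonomous unpublished manuscript*

In this letter, we ask whether a sparse decoder can be as robust as $l^1$ minimization and still recover as many sources as $l^0$ minimization. For $n$ sensors and $m$ sources, we consider all decoders that solve $\mathbf{As}=\mathbf x$ with at most $n$ nonzero entries and depend continuously on $\mathbf x$. No modulus of continuity, convexity, or computational efficiency is assumed. Let $L=\log(em/n)$, and let $\mathbf A$ be gaussian or, more generally, have independent centered subgaussian columns with bounded marginal densities. We prove that, with high probability, no such decoder identifies more than $n(\log L+C)/(2L)+C\sqrt n\log n$ members of a random support of size at most $n$. For gaussian matrices with a large fixed ratio $m/n$, the $l^1$ threshold $n/(2L)$ is therefore optimal up to a factor of order $\log\log(m/n)$. The proof bounds the size of every packing of simplicial cones spanned by the columns. For gaussian matrices with $m\ge Cn$ and $L\le\sqrt n/\log n$, this bound is sharp up to a factor $C^n$. Randomness is essential: for designed matrices, fixed $n$, and $m\to\infty$, the best decoder in the class recovers almost all sources with $k\ge2$ active entries exactly when $2k\le n$.

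## 1 Introduction

The second stage of underdetermined blind source separation solves

$$\mathbf{As}=\mathbf x,\qquad \mathbf A=[\mathbf a_1,\ldots,\mathbf a_m]\in R^{n\times m},\quad m\ge n\ge2, \tag{1.1}$$

for a sparse source vector $\mathbf s$. Li, Cichocki, and Amari (2004) compared two ways of doing this. The $l^0$ solution is the sparsest, but it is unstable under noise. The $l^1$ solution is unique for almost every $\mathbf A$, has at most $n$ nonzero entries, and tolerates small noise. They preferred the $l^1$ norm for these reasons. They also observed its weakness: for random matrices, its recovery probability tends to zero as $m$ grows.

The size of this weakness is now known. Put $L=\log(em/n)$. For gaussian matrices with a large fixed ratio $m/n$, $l^1$ minimization recovers about $n/(2L)$ active sources (Donoho & Tanner, 2009). The $l^0$ solution recovers $n/2$ for every $m$, and $l^p$ minimization with sufficiently small $p$ recovers a constant fraction of $n$ (Chartrand & Staneva, 2008). Is the lost logarithm a defect of the $l^1$ norm, or must every robust sparse decoder lose it?

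The lower bounds known to us do not decide this. Some concern only $l^1$ minimization and use its convexity (Linial & Novik, 2006; Foucart, Pajor, Rauhut, & Ullrich, 2010). Others apply to all decoders but assume a quantitative error bound, and they weaken as its constant grows (Cohen, Dahmen, & DeVore, 2009; Do Ba, Indyk, Price, & Woodruff, 2010). Lipschitz continuity with an unrestricted constant costs no logarithm if outputs need not be sparse (Wu & Verdú, 2010). Counting faces of abstract spheres does not help either, because centrally symmetric spheres can be as neighborly as their dimension allows (Novik & Zheng, 2020).

We address three questions:

1. How many different supports can a continuous sparse decoder use? For random matrices, theorem 1 gives the bound $(CL)^{n/2}e^{CL\sqrt n\log n}$, although there are about $e^{nL}$ candidates. Theorem 2 shows that the $l^1$ decoder attains the first factor.
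2. How many sources can such a decoder recover? Theorem 3 shows that the logarithm is unavoidable, up to a factor $\log L$.
3. Is this class of decoders really stronger than $l^1$ minimization? For designed matrices it is, and theorem 4 gives its exact limit.

Random mixing matrices have independent columns that satisfy two assumptions:

Assumption 1: $E\exp\langle\mathbf u,\mathbf a_i\rangle\le\exp(|\mathbf u|^2/2)$ for all $\mathbf u\in R^n$.

Assumption 2: For some $\kappa\ge1$ and all $q$, the orthogonal projection of $\mathbf a_i$ onto any $q$-dimensional subspace has density at most $\kappa^q$.

Standard gaussian entries qualify. So do independent entries uniform on $[-1,1]$ (Rudelson & Vershynin, 2015). Normalizing the columns afterward does not affect theorems 1 and 3. Throughout, $|\cdot|$ is the Euclidean norm or the size of a set, and $C,c>0$ depend only on $\kappa$.

Section 2 counts the cells of a continuous decoder. Section 3 gives the recoverability analysis, and section 4 an application to triangulations. Section 5 states what remains open. The longer proofs are in the appendixes.

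## 2 Continuous Basic Decoders

**2.1 The Cells of a Decoder.** We say that $\mathbf A$ is in general position if any $n$ columns are linearly independent. Under assumption 2, this holds with probability one.

**Definition 1.** *A continuous basic decoder for $\mathbf A$ is a continuous map $\Delta:R^n\to R^m$ with $\mathbf A\Delta(\mathbf x)=\mathbf x$ and $\|\Delta(\mathbf x)\|_0\le n$ for all $\mathbf x$. It recovers $\mathbf s$ if $\Delta(\mathbf{As})=\mathbf s$.*

For almost every $\mathbf A$, $l^1$ minimization is such a decoder. Its solution is unique and has at most $n$ nonzero entries (Li et al., 2004, theorem 1), and uniqueness implies continuity.

A *signed set* $F$ is an index set $\bar F\subset\{1,\ldots,m\}$ together with a sign for each index. Its cone is the set of nonnegative combinations of its signed columns. A *packing* is a family of signed $n$-sets whose cones have pairwise disjoint interiors. A *cell* of $\Delta$ is a signed $n$-set that occurs as the signed support of some output.

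**Lemma 1.** *Let $\mathbf A$ be in general position, and let $\Delta$ be a continuous basic decoder. Its cells form a packing, their cones cover $R^n$, and $\Delta$ is linear on each of these cones. The signed support of every output lies in a cell. A vector is recovered if and only if its signed support lies in a cell.*

**Proof.** Let $F$ be a cell, and let $\mathbf s_F(\mathbf x)$ be the solution of equation 1.1 supported on $\bar F$. Consider the points in the interior of the cone of $F$ at which $\Delta=\mathbf s_F$. This set is nonempty and relatively closed. It is also open: near such a point, $n$ entries of $\Delta$ stay nonzero, so the others must vanish. By connectedness and continuity, $\Delta=\mathbf s_F$ on the whole cone. Distinct cells therefore have disjoint interiors.

Outside finitely many hyperplanes, every solution has at least $n$ nonzero entries. The closed cones of the cells thus cover a dense set, and hence $R^n$. The remaining statements follow. ∎

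**2.2 The Number of Cells for a Random Matrix.**

**Theorem 1.** *Under assumptions 1 and 2, with probability at least $1-e^{-nL/2}$, every packing has at most*

$$(CL)^{n/2}\exp\left(CL\sqrt n\log n\right) \tag{2.1}$$

*members.*

Comparing volumes does not prove this, because some bases are nearly singular and their cones are extremely thin. We instead pack the sums of the signed columns. For convex polytopes, packing arguments go back to Danzer and Grünbaum (1962), and Linial and Novik (2006) applied them to barycenters of faces. Here randomness has to replace convexity.

Fix an integer $d$ with $\sqrt n\le d\le n$, and put

$$h=h_d=\sqrt{n/d}+L\sqrt n/d. \tag{2.2}$$

For a set $Z$ of $n-d$ indices, identify the orthogonal complement of its columns with $R^d$, using an orthonormal basis that depends only on those columns. Let $\mathbf g_i\in R^d$ be the projection of $\mathbf a_i$, $i\notin Z$. Given the columns in $Z$, the $\mathbf g_i$ are independent and satisfy assumptions 1 and 2. A *block* is a signed $d$-set disjoint from $Z$, and $\mathbf b_F$ is the signed sum of its vectors $\mathbf g_i$.

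**Lemma 2.** *Let $n\ge n_0(\kappa)$. With probability at least $1-5e^{-nL}$, the following holds for every $Z$. A family of blocks has at most $e^{Cdh}$ members if*

1. *their cones in $R^d$ have disjoint interiors,*
2. *any two share at most $d/8$ indices, and*
3. *their sums $\mathbf b_F$ lie in a ball of radius $d$.*

The proof is in appendixes A through C. The idea is that two nonoverlapping cones with close sums must both lie near the hyperplane that separates them. We show that the normals of these hyperplanes concentrate near a common direction, and we pass to a subfamily whose sums agree very accurately in that direction. Repeating this gives more common thin directions than random columns can have.

**Proof of Theorem 1.** There are at most $2^ne^{nL}$ signed $n$-sets, so we may assume that $n$ is large. Assumption 1 and gaussian integration give

$$E\,e^{|\mathbf y|^2/4}\le2^{N/2} \tag{2.3}$$

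for every random vector $\mathbf y\in R^N$ that satisfies that assumption. Apply this to a signed sum of $n$ columns divided by $\sqrt n$. By a union bound, all such sums have norm at most $4n\sqrt L$, except with probability $e^{-nL}$. We work on this event and on the events of lemma 2 for all $d$. The total failure probability is at most $(5n+1)e^{-nL}\le e^{-nL/2}$.

Let $M(d)$ be the largest size of a packing whose members contain a common signed set of size $n-d$, called the core, and whose projected sums lie in a ball of radius $d$. The projected cones have disjoint interiors. Indeed, a common interior point would lift to a common interior point of the original cones after we add large positive multiples of the signed core columns.

For $d\ge\sqrt n$, choose a maximal subfamily in which any two blocks share at most $d/8$ indices. It has at most $e^{Cdh_d}$ members by lemma 2. Every block of the packing shares at least $\lceil d/8\rceil$ indices with one of them. A $d$-set has $3^d$ signed subsets, so the packing splits into at most $3^de^{Cdh_d}$ packings with cores of size $n-d'$, where $d'=d-\lceil d/8\rceil$.

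After further projection, the sums still lie in a ball of radius $d$. Since $d'\ge d/2$, this ball is covered by $5^d$ balls of radius $d'$. Hence

$$M(d)\le\exp\left(C\sqrt{nd}+CL\sqrt n\right)M(d').$$

For $d<\sqrt n$, we use $M(d)\le(2m)^d\le\exp(\sqrt n(L+\log n))$. Starting from $d=n$, the dimensions decrease geometrically and reach this range in at most $C\log n$ steps. Thus $M(n)\le\exp(Cn+CL\sqrt n\log n)$. Finally, the ball of radius $4n\sqrt L$ is covered by $(9\sqrt L)^n$ balls of radius $n$. ∎

**2.3 Sharpness.**

**Theorem 2.** *Let $\mathbf A$ be standard gaussian, $m\ge Cn$, and $L\le n$. With probability at least $1-3e^{-cn}$, the $l^1$ decoder has at least $(cL)^{n/2}$ cells.*

Consequently, if $m\ge Cn$ and $L\le\sqrt n/\log n$, then with high probability no packing is more than $C^n$ times as large as that of the $l^1$ decoder.

**Proof.** The cells correspond to the facets of $P=\mathrm{conv}\{\pm\mathbf a_i\}$ (Donoho, 2005). For $m\ge Cn$, this polytope contains a ball of radius $c\sqrt L$ with probability at least $1-2e^{-cn}$ (Gluskin, 1989; Guédon, Krahmer, Kümmerle, Mendelson, & Rauhut, 2022). Its volume is then at least $(cL/n)^{n/2}$.

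By equation 2.3, except with probability $e^{-nL}$, any $n$ columns satisfy $\sum|\mathbf a_i|^2\le4n^2+16nL\le20n^2$. By Hadamard's inequality, the simplex spanned by the origin and a facet has volume at most $(20n)^{n/2}/n!\le(C/n)^{n/2}$. These simplices cover $P$. ∎

## 3 Recoverability Analysis

**3.1 Random Mixing Matrices.** For a sufficiently large $C$, define

$$k^*=\frac{n(\log L+C)}{2L}+C\sqrt n\log n. \tag{3.1}$$

**Theorem 3.** *Under assumptions 1 and 2, with probability at least $1-e^{-nL/2}$, the following holds for all continuous basic decoders $\Delta$ simultaneously. If $S$ is a uniformly random set of $k\le n$ indices, independent of $\mathbf A$, then for $1\le j\le k$,*

$$P_S\big(|S\cap\mathrm{supp}\,\Delta(\mathbf x)|\ge j\ \text{for some }\mathbf x\in R^n\big)\le e^{-L(j-k^*)}. \tag{3.2}$$

*In particular, a source vector with support $S$ is recovered with probability at most $e^{-L(k-k^*)}$, however its signs and amplitudes are chosen.*

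**Proof.** By lemma 1, the event in equation 3.2 requires a cell that contains $j$ indices of $S$. For a given cell, this has probability at most $\binom kj(n/m)^j\le(2e)^ne^{-jL}$. Multiply by the bound 2.1. ∎

**Remark 1.**

1. Let $n,m\to\infty$ with $n/m\to\delta$, and then let $\delta\to0$. For gaussian matrices, the $l^1$ threshold for $k/n$ is $(1+o(1))/(2\log(1/\delta))$ (Donoho & Tanner, 2009). For every continuous basic decoder, the threshold is at most
$$(1+o(1))\frac{\log\log(1/\delta)}{2\log(1/\delta)}.$$
2. For fixed $n$ and $k>C\sqrt n\log n$, the recovery probability tends to zero as $m\to\infty$. In this range, the decay that Li et al. (2004, theorem 4) found for $l^1$ affects the whole class.
3. Any method that returns exact solutions with at most $n$ nonzero entries, and that succeeds well beyond $k^*$, must jump at some data vector. This applies to nonconvex penalties, reweighting schemes, and greedy methods alike.
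4. Both conditions in definition 1 are needed. Without continuity, $l^0$ minimization recovers all sources with $k\le n/2$. Without the bound on the number of nonzero entries, the inverse of $\mathbf A$ on these sources extends to a continuous right inverse on $R^n$.

**3.2 Designed Mixing Matrices.** Let the source have $k$ nonzero entries, with uniformly random support and signs. Denote by $P^*(k,n,m)$ the largest recovery probability over all matrices in general position and all continuous basic decoders.

**Theorem 4.** *For fixed $2\le k\le n$,*

$$\lim_{m\to\infty}P^*(k,n,m)=\begin{cases}1,&2k\le n,\\0,&2k>n.\end{cases}$$

The proof is in appendix D.

**Remark 2.** No choice of matrices gives $l^1$ minimization the limit one. For $2\le k\le n/2$, a centrally symmetric $n$-polytope with $N$ vertices has at most $(1-2^{-n})\frac N{N-1}\binom Nk$ faces of dimension $k-1$ (Barvinok & Novik, 2008; see Novik, 2017). The limiting $l^1$ recovery probability is therefore at most $1-2^{-n}$, with or without weights.

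## 4 An Application to Triangulations

Edelsbrunner, Preparata, and West (1990) asked how large a triangulation every point set in general position must admit. The best upper bounds known to us are those of Brass (2005). He constructed sets of $m$ points in $R^3$ whose triangulations all have $O(m^{5/3})$ simplices. In $R^D$, his exponent grows like $D/2$. Theorem 1 gives a sublinear exponent, which is an improvement for large $D$.

**Corollary 1.** *For $D\ge2$ and $m>D$, there are $m$ points in general position in $R^D$ all of whose triangulations have $O_D(m^{C\sqrt D\log D})$ simplices. The constant $C$ is absolute.*

**Proof.** Take gaussian vectors in $R^{D+1}$, and divide each by its last coordinate. A simplex on the resulting points spans the cone of a signed set, whose signs are those of the last coordinates. A triangulation thus gives a packing. Apply theorem 1 with $n=D+1$. ∎

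## 5 Concluding Remarks

Two qualitative properties of $l^1$ minimization, continuity and sparse output, account for nearly all of its logarithmic loss on random mixing matrices. The obstruction is geometric and does not depend on computing power.

We have not removed the factor $\log L$ between $k^*$ and the $l^1$ threshold. By theorem 2, a better bound on the number of cells cannot remove it. Our results also leave open the range $k\le C\sqrt n\log n$ for very large $m$, ensembles with nonzero mean, and decoders that fit the data only approximately.

## Appendix A: Preliminary Estimates

In appendixes A through C, $n$ is large, and so is $d\ge\sqrt n$. Put

$$r=\lceil L/h\rceil,\qquad p_0=\lceil42n/d\rceil.$$

Equation 2.2 gives $h\ge1$ and

$$r\le\frac{2d}{\sqrt n}\le2\sqrt d,\quad L\le rh,\quad \frac{rnL}d\le2dh,\quad nL\le d^2h^2,\quad\log\frac{em}d\le2rh. \tag{A.1}$$

Write $\omega_d\le(C/\sqrt d)^d$ for the volume of the unit ball, and $\|\mathbf v\|_J=\sum_{i\in J}|\langle\mathbf v,\mathbf g_i\rangle|$. Let $\Lambda$ be the cubic lattice in $R^d$ with spacing $\epsilon=1/(7h\sqrt d)$. A lattice vector is *thin on $J$* if $\|\mathbf v\|_J\le2d$.

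Let $W$ be a subspace of dimension $q\le r$, and let $\rho,\rho'\ge1$. Then

$$\#\{\mathbf v\in\Lambda:\mathrm{dist}(\mathbf v,W)\le\rho,\ |\mathbf v|\le\rho'\}\le(Ch\rho)^d(\sqrt d\,\rho')^q. \tag{A.2}$$

Indeed, the lattice cubes around these points lie in the product of a cube of side $4\rho'$ in $W$ and a ball of radius $2\rho$ in $W^\perp$.

**Lemma 3.** *Let $\mathbf g\in R^d$ satisfy assumption 2. For $\mathbf V=[\mathbf v_1,\ldots,\mathbf v_q]$, put $\phi(\mathbf V)=E\exp(-\sum_l|\langle\mathbf v_l,\mathbf g\rangle|)$.*

1. *If each $\mathbf v_l$ is at distance at least $\mu$ from the span of its predecessors, then $\phi(\mathbf V)\le(2\kappa/\mu)^q$.*
2. *Always, $\phi(\mathbf V)\le(3\kappa)^q\det(\mathbf I+\mathbf{VV}^T)^{-1/2}$.*
3. *For subspaces $\{0\}=W_0\subset\cdots\subset W_q$,*
$$\det(\mathbf I+\mathbf{VV}^T)\ge\prod_{l=1}^q\frac{1+\mathrm{dist}(\mathbf v_l,W_{l-1})^2}{1+\mathrm{dist}(\mathbf v_l,W_l)^2}.$$

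**Proof.** For a subset $I$ of the vectors, let $\nu_I$ be the volume of their parallelepiped. If $\nu_I>0$, their inner products with $\mathbf g$ have joint density at most $\kappa^{|I|}/\nu_I$, so $\phi\le(2\kappa)^{|I|}/\nu_I$. This proves the first result. The second follows from $\sum_I\nu_I^2=\det(\mathbf I+\mathbf{VV}^T)$ by taking the largest term.

For a positive definite form $Q$, let $D_l(Q)$ be its determinant on $W_l^\perp$. The ratio $D_{l-1}(Q)/D_l(Q)$ is the determinant of the form $\mathbf y\mapsto\min_{\mathbf z\in W_l^\perp}Q(\mathbf y+\mathbf z)$ on $W_l\cap W_{l-1}^\perp$. It is therefore increasing in $Q$. Compare $Q=\mathbf I+\mathbf{VV}^T$ with $\mathbf I+\mathbf v_l\mathbf v_l^T$, multiply over $l$, and use $D_q(Q)\ge1$. ∎

Put $H=7d^{3/2}h$ and $B=(3H)^4(4\kappa)^5e^{16nL/d}$. By equation A.1,

$$r\log(dB)\le Cdh. \tag{A.3}$$

**Lemma 4.** *With probability at least $1-3e^{-nL}$, the following hold for every $Z$ and every $J$ disjoint from $Z$ with $5d/4\le|J|\le2d$:*

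1. *$\sum_{i\in J}|\mathbf g_i|\le H$.*
2. *$|\mathbf v|\le B\|\mathbf v\|_J$ for all $\mathbf v$.*
3. *At most $e^{Cdh}$ lattice vectors are thin on $J$.*
4. *For every $\mathbf u$, some $\mathbf v\in\Lambda$ satisfies $|\mathbf v-\mathbf u|\le1$ and $\|\mathbf v-\mathbf u\|_J\le d$.*

**Proof.** There are at most $e^{3nL}$ pairs $(Z,J)$. For each pair, we discard three events of probability at most $e^{-4nL}$.

1. Equation 2.3 gives $\sum_J|\mathbf g_i|^2\le4d^2+16nL\le20d^2h^2$ outside such an event. Apply the Cauchy–Schwarz inequality.

2. Suppose that result 1 holds and result 2 fails. A fixed $1/(BH)$-net of the sphere, of size at most $(3BH)^d$, then contains a vector with $\|\mathbf v\|_J\le2/B$. This has probability at most $(3BH)^d(4\kappa/B)^{5d/4}=e^{-4nL}$.

3. Let $\Omega=\{\mathbf v:\|\mathbf v\|_J\le4d\}$ and $q=\lfloor d/8\rfloor$. By Markov's inequality and lemma 3,
$$E\,\mathrm{vol}(\Omega)^q\le e^{4dq}(3\kappa)^{2dq}\int_{R^{d\times q}}\det(\mathbf I+\mathbf{VV}^T)^{-|J|/2}d\mathbf V.$$
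Integrate one column at a time, using $\det(Q+\mathbf{vv}^T)=(1+\mathbf v^TQ^{-1}\mathbf v)\det Q$ and the substitution $\mathbf v=Q^{1/2}\mathbf u$. The integral equals
$$\prod_{j=0}^{q-1}\int_{R^d}(1+|\mathbf u|^2)^{-(|J|-j)/2}d\mathbf u\le(9\omega_d)^q,$$
because $|J|-j\ge9d/8$. Outside an event of probability $e^{-4nL}$, we get $\mathrm{vol}(\Omega)\le C^d\omega_de^{4nL/q}\le\omega_de^{Cdh}$.

   Now let $\boldsymbol\xi$ have independent centered coordinates bounded by $\epsilon$. Result 1 gives
$$E_\xi\|\boldsymbol\xi\|_J\le\epsilon H=d. \tag{A.4}$$
Hence at least half of the lattice cube centered at a thin vector lies in $\Omega$. The number of thin vectors is at most $2\,\mathrm{vol}(\Omega)/\epsilon^d\le e^{Cdh}$.

4. Round each coordinate of $\mathbf u$ independently and without bias to a neighboring multiple of $\epsilon$, and apply equation A.4. This use of random rounding follows Livshyts (2021). ∎

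## Appendix B: Two Unlikely Configurations

Set $\mu=e^{Kh}$ and $\lambda=\mu^{41}$, where $K=K(\kappa)$ is large. In this appendix, the constants $C$ do not depend on $K$. All index sets are disjoint from $Z$.

A *configuration of the first kind* consists of:

- $d$-sets $X_1,\ldots,X_p$ with $p\ge p_0$. We write $\Gamma$ for their union and $N_t=X_t\setminus(X_1\cup\cdots\cup X_{t-1})$.
- Sets $Y_1,\ldots,Y_r\subset\Gamma$ of size at most $d$, and a set $T\subset\Gamma$.
- A set $\mathcal P$ of at least $pr/4$ pairs $(t,j)$, each satisfying
$$|(X_t\cup Y_j)\setminus T|\ge5d/4,\qquad|N_t\cap T|\ge d/128. \tag{B.1}$$
- For each $(t,j)\in\mathcal P$, a vector $\mathbf v_{tj}$ that is thin on $X_t\cup Y_j$ and has distance at least $\mu$ from the span of $\{\mathbf v_{ti}:i<j,\ (t,i)\in\mathcal P\}$.

A *configuration of the second kind* consists of:

- Lattice vectors $\mathbf w_1,\ldots,\mathbf w_r$ of norm at most $3\lambda$. We write $W_l=\mathrm{span}(\mathbf w_1,\ldots,\mathbf w_l)$.
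- Disjoint sets $N_1,\ldots,N_{p_0}$ of sizes between $d/8$ and $d$.
- For $t\le p_0$ and $l\le r$, a vector $\mathbf v=\mathbf v_{tl}$ that is thin on $N_t$ and satisfies
$$|\mathbf v|\le2dB,\quad\mathrm{dist}(\mathbf v,W_{l-1})\ge\lambda-1,\quad\mathrm{dist}(\mathbf v,W_l)\le\mu+2. \tag{B.2}$$

**Lemma 5.** *For large $K$, the probability that the conclusions of lemma 4 hold and some $Z$ admits a configuration of either kind is at most $2e^{-nL}$.*

**Proof.** *First kind.* For a given $p$, the number of choices of $Z,X_t,Y_j,T,\mathcal P$ is at most

$$e^{nL}(em/d)^{pd}\,2^{pd(r+1)+pr}\le e^{6pdrh},$$

by equation A.1 and $pd\ge n$. Fix these choices, and condition on all columns outside $T$.

The vector $\mathbf v_{tj}$ must belong to the list of vectors thin on $(X_t\cup Y_j)\setminus T$. The conditioning determines these lists. If one has more than $e^{Cdh}$ members, lemma 4 fails, so assume that none does.

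Fix one vector from each list. Thinness requires

$$\sum_{(t,j)\in\mathcal P}\|\mathbf v_{tj}\|_{N_t\cap T}\le2d|\mathcal P|.$$

The sets $N_t\cap T$ are disjoint, and their columns have not been exposed. By Markov's inequality and the first result of lemma 3, this event has probability at most $[e^{2d}(2\kappa/\mu)^{d/128}]^{|\mathcal P|}$. Summing over the lists gives at most $[e^{Cdh}\mu^{-d/128}]^{|\mathcal P|}$, which is at most $e^{-7pdrh}$ for large $K$. The total probability is therefore at most $\sum_{p\ge p_0}e^{-pdrh}\le e^{-nL}$.

*Second kind.* There are at most $e^{3p_0drh}$ choices of $Z$ and the $N_t$. By equation A.2 and $p_0\ge41$, there are at most $(Ch\lambda)^{dr}\le(e^{Ch}\mu)^{p_0dr}$ choices of the $\mathbf w_l$. Given these, equations A.2 and A.3 leave at most $(e^{Ch}\mu)^d$ choices for each $\mathbf v_{tl}$.

Fix all of them. The second and third results of lemma 3, with equation B.2, give

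$$\phi(\mathbf v_{t1},\ldots,\mathbf v_{tr})\le(6\kappa\mu/\lambda)^r.$$

The required thinness therefore has probability at most

$$e^{2p_0dr}(6\kappa\mu/\lambda)^{p_0dr/8}\le(C\mu^{-5})^{p_0dr}.$$

The union bound gives $(e^{Ch}\mu^{-3})^{p_0dr}\le e^{-nL}$ for large $K$. ∎

## Appendix C: Proof of Lemma 2

Fix $K$ as in lemma 5. Assume that the conclusions of lemma 4 hold and that neither configuration occurs. This has probability at least $1-5e^{-nL}$, and the rest of the proof is deterministic.

A ball of radius $d$ is covered by $(9\lambda)^d\le e^{Cdh}$ balls of radius $d/(4\lambda)$. It therefore suffices to bound a family $\mathcal G_0$ that satisfies conditions 1 and 2 of the lemma and

$$|\mathbf b_F-\mathbf b_{F'}|\le d/(2\lambda)\qquad(F,F'\in\mathcal G_0). \tag{C.1}$$

Put $\Theta=12drB(5\lambda)^r$. By equations A.1 and A.3, $\Theta^r(ep_0)^d\le e^{Cdh}$. We suppose that $|\mathcal G_0|\ge\Theta^r(ep_0)^d$ and derive a contradiction.

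We construct families $\mathcal G_0\supset\cdots\supset\mathcal G_r$ and lattice vectors $\mathbf w_1,\ldots,\mathbf w_r$ of norm at most $3\lambda$. With $W_l=\mathrm{span}(\mathbf w_1,\ldots,\mathbf w_l)$, they will have these properties:

(a) $|\mathcal G_l|\ge\Theta^{-l}|\mathcal G_0|$.

(b) $W_l$ has an orthonormal basis in which corresponding coordinates of the projected sums $\mathbf b_F$, $F\in\mathcal G_l$, differ by at most $1/(2rB)$.

(c) For $l\ge1$, each $F\in\mathcal G_l$ has a vector that is thin on $\bar F$ and satisfies equation B.2.

Suppose that $\mathcal G=\mathcal G_{l-1}$ and $W=W_{l-1}$ have been constructed.

**Step 1. Separating vectors.** Let $F\ne F'$ belong to $\mathcal G$, and put $J=\bar F\cup\bar F'$, so that $15d/8\le|J|\le2d$. Some $\mathbf u\ne0$ is nonnegative on the cone of $F$ and nonpositive on the cone of $F'$. By property (b) and equation C.1,

$$\|\mathbf u\|_J\le\langle\mathbf u,\mathbf b_F-\mathbf b_{F'}\rangle\le\frac{|\mathbf u|}{2B}+\frac d{2\lambda}\mathrm{dist}(\mathbf u,W).$$

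The second result of lemma 4 now gives $0<\|\mathbf u\|_J\le(d/\lambda)\,\mathrm{dist}(\mathbf u,W)$. Scale $\mathbf u$ so that this distance is $\lambda$, and round it by the fourth result. We obtain a vector $\mathbf v(F,F')$ that is thin on $J$, has norm at most $2dB$, and satisfies

$$\lambda-1\le\mathrm{dist}(\mathbf v(F,F'),W)\le\lambda+1. \tag{C.2}$$

Set $\mathbf v(F,F)=0$.

**Step 2. Blocks with new indices.** Choose $F_1,\ldots,F_p\in\mathcal G$ successively, each with at least $d/8$ indices not used before, and continue as long as possible. Let $N_t$ be the set of new indices of $F_t$, and let $\Gamma=\bigcup_t\bar F_t$.

Every $F\in\mathcal G$ has more than $7d/8$ indices in $\Gamma$. By condition 2, the sets $\bar F\cap\Gamma$ are distinct. A set of size at most $pd$ has at most $(ep)^d$ subsets of size at most $d$. Since $|\mathcal G|\ge(ep_0)^d$, we have $p\ge p_0$.

**Step 3. Concentration near a small subspace.** Choose further blocks $F'_1,F'_2,\ldots\in\mathcal G$ as follows. After $j$ choices, put

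$$U_t=\mathrm{span}\{\mathbf v(F_t,F'_i):i\le j\}.$$

Call $F'$ *fresh for $t$* if $\mathrm{dist}(\mathbf v(F_t,F'),U_t)>\mu$. If some block is fresh for at least $p/2$ values of $t$, take it as $F'_{j+1}$. Otherwise, stop.

We claim that fewer than $r$ choices are made. If not, the first $r$ choices give at least $pr/2$ fresh pairs $(t,j)$. Put $X_t=\bar F_t$ and $Y_j=\bar F'_j\cap\Gamma$. A fresh pair has $F_t\ne F'_j$, so $|X_t\cup Y_j|\ge7d/4$.

Form $T\subset\Gamma$ by including each index independently with probability $1/8$. For a fresh pair, the two cardinalities in equation B.1 are binomial, with means at least $49d/32$ and $d/64$. By Chebyshev's inequality, equation B.1 holds with probability at least $1/2$ when $d$ is large. Some $T$ thus satisfies it for at least $pr/4$ fresh pairs. This is a configuration of the first kind, which proves the claim.

When the process stops, each block is fresh for fewer than half of the indices $t$. By averaging, there is a $t$ for which at least half of $\mathcal G$ is not fresh. Remove $F_t$ itself. At least $|\mathcal G|/4$ blocks $F'$ remain, and they satisfy

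$$\mathrm{dist}(\mathbf v(F_t,F'),U_t)\le\mu,\qquad\dim U_t<r.$$

**Step 4. A common direction.** Let $\Pi$ be the projection onto $W^\perp$. By equation C.2, each of these vectors $\Pi\mathbf v(F_t,F')$ lies within $\mu$ of the centered ball of radius $2\lambda$ in $\Pi U_t$. That ball has a $1$-net of size at most $(5\lambda)^r$. One net point is therefore within $\mu+1$ of $\Pi\mathbf v(F_t,F')$ for at least $|\mathcal G|/(4(5\lambda)^r)$ blocks.

Keep those blocks, and let $\mathbf w_l$ be a lattice vector within distance $1$ of the net point. Then $|\mathbf w_l|\le3\lambda$, and the vectors $\mathbf v(F_t,F')$ give property (c). Since $\lambda-1>\mu+2$, we have $W_l\ne W$.

Extend the orthonormal basis of $W$ to one of $W_l$. By equation C.1, the new coordinate of $\mathbf b_F$ ranges over an interval of length at most $d$. Divide it into at most $3drB$ intervals of length $1/(2rB)$, and keep the most populated one. The resulting family $\mathcal G_l$ has properties (a) through (c).

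**Step 5. Conclusion.** Since $|\mathcal G_r|\ge(ep_0)^d$, step 2 applies to $\mathcal G_r$. It gives $p_0$ blocks with disjoint sets $N_t$ of sizes between $d/8$ and $d$. Each of these blocks belongs to every $\mathcal G_l$, so property (c) provides a configuration of the second kind. This contradiction proves the lemma. ∎

## Appendix D: Proof of Theorem 4

Suppose first that $2k>n$. By lemma 1, $\mathbf A$ maps the union of the closed orthants of the cells homeomorphically onto $R^n$. The cells therefore form a simplicial $(n-1)$-sphere with at most $2m$ vertices. Such a sphere has $O_n(m^{\lfloor n/2\rfloor})$ faces (Stanley, 1975). This is a vanishing fraction of the $2^k\binom mk$ signed supports.

Now suppose that $2k\le n$. Fix a large $M$, and consider the $M$ pairs $\{\boldsymbol\gamma(2i-1),\boldsymbol\gamma(2i)\}$, where $\boldsymbol\gamma(t)=(1,t,\ldots,t^{n-1})^T$. Form all cones spanned by $k$ of these pairs, with one sign for each pair.

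These cones meet in common faces. To see this, subtract two representations of a common point. In the difference, a pair used by only one representation contributes at most one term to any subsequence of alternating signs. A pair used by both contributes at most two. Such a subsequence therefore has length at most $2k\le n$. A nonzero linear dependence on the curve $\boldsymbol\gamma$ needs $n+1$ alternating terms, so the representations agree.

Every rational simplicial fan is a subfan of a complete simplicial fan (Ewald & Ishida, 2006; Rohrer, 2011). Complete our fan, and take one column for each of the $Q$ added rays. Place the other $m-Q$ columns at distinct points of the $M$ segments joining the pairs, including the end points, with nearly equal numbers on all segments. Make stellar subdivisions at these columns and their negatives.

Writing $\mathbf x$ in the generators of its cone now defines a Lipschitz basic decoder $\Delta$ for this matrix $\mathbf A$. It recovers every source supported on $k$ columns from distinct segments, whatever the signs. Since $Q$ does not depend on $m$, the proportion of these supports tends to $\prod_{j<k}(1-j/M)$.

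Finally, take $\mathbf A'$ in general position and sufficiently close to $\mathbf A$. The map

$$\Psi(\mathbf x)=\mathbf A'\Delta(\mathbf x)=\mathbf x+(\mathbf A'-\mathbf A)\Delta(\mathbf x)$$

differs from the identity by a contraction, so it is a homeomorphism. Thus $\Delta\circ\Psi^{-1}$ is a continuous basic decoder for $\mathbf A'$ that recovers the same sources. Letting $M\to\infty$ completes the proof. ∎
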